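# Optimal Rational Transformations for Monotone Doubling Algorithms for $M$-Matrix Algebraic Riccati Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doubling algorithms for the algebraic Riccati equation with an $M$-matrix start from a rational transformation. Given positive bounds on the diagonals of the two square coefficients, we characterize the rational transformations, of any degree, whose initial matrices are nonnegative for all such equations. For each of them the algorithm never breaks down, and it converges monotonically to the minimal nonnegative solution whenever that solution exists. For irreducible $M$-matrices we find the leading term of every entry of the error, also in the critical case. We then determine the unique asymptotically best transformation in this class for each numerator and denominator degree. Its convergence factor cannot be improved in the worst case over all dimensions, even by adapting the transformation to the equation, if the iterates are to stay between zero and the solution. In particular, we obtain the exact admissible range of the three parameters in the generalized transformation of Tang, Huang and Dong, including the optimal value that they left open.

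**AMS subject classifications**: 15A24, 65F45, 41A20

**Key words**: Doubling algorithm, rational transformation, nonsymmetric algebraic Riccati equation, $M$-matrix, optimal convergence factor.

## 1 Introduction

This paper concerns the minimal nonnegative solutions $\Phi$ and $\Psi$ of the nonsymmetric algebraic Riccati equation

$$XCX-AX-XD+B=0 \tag{1.1}$$

and of the dual equation

$$YBY-DY-YA+C=0. \tag{1.2}$$

Here $A\in\mathbb R^{m\times m}$, $D\in\mathbb R^{n\times n}$, and

$$K=\begin{pmatrix}D&-C\\-B&A\end{pmatrix} \tag{1.3}$$

is an $M$-matrix. Such equations occur in transport theory and in stochastic fluid models [1,4]. A doubling algorithm applies a rational function $f$ to

$$\mathcal H=\begin{pmatrix}D&-C\\B&-A\end{pmatrix}$$

and squares the resulting pencil repeatedly. With a suitable $f$, its iterates $H_k$ and $G_k$ are nonnegative and increase to $\Phi$ and $\Psi$. This sign structure underlies the entrywise accurate implementations [10,13].

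The SDA [7], the SDA-ss [2] and the ADDA [17] use functions of degree one. Put $\alpha^*=\max_iA_{ii}$ and $\beta^*=\max_iD_{ii}$, and let $\lambda$ and $\mu$ be the minimal eigenvalues of $R=D-C\Phi$ and $S=A-B\Psi$. The ADDA has the convergence factor

$$r_{\rm adda}=\frac{\beta^*-\lambda}{\beta^*+\mu}\cdot\frac{\alpha^*-\mu}{\alpha^*+\lambda}.$$

Wang, Wang and Li [17] showed that this is the best factor among sign-preserving bilinear transformations. The ADDA is still the standard method for dense problems [10], and its theory has been extended to reducible singular $K$ under regularity and spectral assumptions [5,12].

Tang, Huang and Dong [15] proposed a transformation of degree two, which is a constant multiple of

$$\frac{(1-z/\gamma)(1-z/\beta)}{1+z/\alpha}. \tag{1.4}$$

Their algorithm, the DAGT, takes $\alpha=\alpha^*$, $\beta=\beta^*$ and a value $\gamma=\gamma^*\ge\max\{\alpha^{*2}/\beta^*,\beta^{*2}/\alpha^*\}$ that also depends on four entrywise quotients of matrices. For nonsingular or irreducible singular $K$, their main theorem gives monotone convergence with the factor $r_{\rm adda}(\gamma^*-\lambda)/(\gamma^*+\mu)$. They observed that $\gamma=\beta^*$ would be better, but did not establish that the algorithm is then well defined. More recently, Guo and Liang [8] used products of many generalized Cayley transformations in a fixed-point iteration for general equations. They choose the shifts by rational approximation rather than by sign conditions.

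We treat all rational transformations at once. Fix $a,d>0$. We call a nonconstant real rational function $f$ with $f(0)=1$ *admissible* if its initial matrices exist and are nonnegative for every nonsingular $M$-matrix $K$, of any size, with $A_{ii}\le a$ and $D_{ii}\le d$. We prove the following.

1. Admissibility is equivalent to explicit conditions on $f$ alone (Theorem 3.1). In particular, (1.4) with positive parameters is admissible exactly when $\alpha\ge a$ and $\beta,\gamma\ge d$. There are also admissible functions with nonreal zeros and poles.

2. For admissible $f$ and any $M$-matrix within the diagonal bounds, the algorithm is well defined, and $H_k$ increases to $\Phi$ whenever $\Phi$ exists (Theorem 4.1). For irreducible $K$ we obtain the exact asymptotic error (Theorem 4.2).

3. Among admissible functions with numerator degree at most $p$ and denominator degree at most $q$, the best one and its convergence factor are
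$$f_{p,q}(z)=\frac{(1-z/d)^p}{(1+z/a)^q},\qquad r_{p,q}=\Big(\frac{d-\lambda}{d+\mu}\Big)^p\Big(\frac{a-\mu}{a+\lambda}\Big)^q. \tag{1.5}$$
For each irreducible $K$ within the bounds, critical or not, any other such function eventually gives a larger error in every entry (Theorem 4.3).

4. If the iterates must lie between $0$ and $\Phi$, then choosing $f$ from all the entries of $K$, as is done in [15], cannot improve on $r_{p,q}$ in the worst case over all dimensions (Theorem 4.4).

Thus the choice $\gamma=\beta^*$ is valid, and it is optimal among all admissible functions of type $(2,1)$. The results also extend the optimality theorem of [17] to every degree: asymptotically, an admissible transformation of degree $2^j$ saves at most $j$ steps of the ADDA.

Several of our tools are borrowed. The product formula in Section 2 is Redheffer's star product [14]. Tests on bidiagonal matrices, and the location of poles by Pringsheim's theorem, come from the study of positivity-preserving time discretizations [3,11,16]. Our path expansion is an algebraic counterpart of the uniformization used in [1] for degree one.

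Section 2 introduces the general transformation and collects some lemmas. Section 3 analyzes the initial process. Section 4 contains the algorithm, its convergence and the comparison theorems. Two examples are worked out in Section 5.

**Notation.** Inequalities between matrices are entrywise, and $\rho(\cdot)$ is the spectral radius. An $M$-matrix has the form $sI-N$ with $N\ge0$ and $s\ge\rho(N)$. Its minimal eigenvalue is $s-\rho(N)$. Matrices of order one count as irreducible. For $x\in\mathbb R^{n+m}$, the first $n$ components form $x_+$ and the last $m$ form $x_-$. The square matrix $J$ has ones on the superdiagonal and zeros elsewhere, $e_1$ is the first unit vector, and $\mathbf 1$ is the vector of ones. We abbreviate $M=2^k$.

## 2 Rational transformations and some lemmas

Let $\mathcal K$ be the set of $M$-matrices (1.3), of all sizes, with $A_{ii}\le a$ and $D_{ii}\le d$. Let $\mathcal K^\circ$ consist of its nonsingular members. In Sections 2 and 3 we allow $m=0$ or $n=0$. This does not affect admissibility, since an uncoupled diagonal entry can always be appended. For $K\in\mathcal K$ write

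$$\Lambda=\operatorname{diag}(dI_n,aI_m),\qquad N=\Lambda-K\ge0,\qquad K_\theta=\Lambda-\theta N.$$

Then $K_\theta=\theta K+(1-\theta)\Lambda\in\mathcal K^\circ$ for $0\le\theta<1$. We use Perron–Frobenius theory freely. In particular, an $M$-matrix $K$ that is nonsingular or irreducible satisfies $Kv\ge0$ for some $v>0$.

The first two lemmas are known. For the first, see [4,6,17].

**Lemma 2.1.** *Let $m,n\ge1$ and let $K$ be a nonsingular or irreducible $M$-matrix. Then $\Phi$ and $\Psi$ exist, and $D-C\Phi$, $A-\Phi C$, $A-B\Psi$, $D-\Psi B$ are $M$-matrices. These four matrices are nonsingular if $K$ is nonsingular. If $K$ is irreducible, they are irreducible and $\Phi,\Psi>0$.*

**Lemma 2.2** (Pringsheim). *If the Taylor series at $0$ of a rational function has nonnegative coefficients and finite radius of convergence $s_0$, then $s_0$ is a pole.*

Let $f=P/Q$, where $P$ and $Q$ are coprime nonzero real polynomials. We say that $f$ has *type $(p,q)$* if $\deg P\le p$ and $\deg Q\le q$. We always write

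$$g(z)=1/f(-z),\qquad \Gamma(f)=\{(x,y):\ Q(\mathcal H)y=P(\mathcal H)x\}.$$

By Bézout's identity, $(P(\mathcal H)\ \ Q(\mathcal H))$ has full row rank, and $P(\mathcal H)$, $Q(\mathcal H)$ have no common null vector. Hence $\Gamma(f)$ has dimension $n+m$ and consists of the pairs $(Q(\mathcal H)w,P(\mathcal H)w)$.

Let $W$ consist of the first $n$ columns of $Q(\mathcal H)$ followed by the last $m$ columns of $P(\mathcal H)$. If $W$ is nonsingular, the usual initial process (see [15, Lemma 2.4]) gives

$$W^{-1}P(\mathcal H)=\begin{pmatrix}E&0\\-H&I\end{pmatrix},\qquad W^{-1}Q(\mathcal H)=\begin{pmatrix}I&-G\\0&F\end{pmatrix}. \tag{2.1}$$

In this case

$$(x,y)\in\Gamma(f)\iff\begin{pmatrix}y_+\\x_-\end{pmatrix}=T(f)\begin{pmatrix}x_+\\y_-\end{pmatrix},\qquad T(f)=T(f;K):=\begin{pmatrix}E&G\\H&F\end{pmatrix}, \tag{2.2}$$

and we say that $T(f)$ *exists*. This happens exactly when the map $(x,y)\mapsto(x_+,y_-)$ on $\Gamma(f)$ is injective or, equivalently, onto $\mathbb R^{n+m}$.

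**Definition 2.1.** A nonconstant real rational function $f$ with $f(0)=1$ is *admissible* if $T(f;K)$ exists and is nonnegative for all $K\in\mathcal K^\circ$.

Multiplying $f$ by a constant $c\ne0$ changes $(E,F)$ into $(cE,F/c)$ and leaves $G,H$ unchanged. So the convention $E_0,F_0\le0$ of [15,17] is covered. Lemma 3.1 will show that monotone iterates exclude a zero or pole at the origin, so the normalization $f(0)=1$ loses nothing.

**Lemma 2.3.** *(a) If $K^{(j)}\to K$ and the matrices $T(f;K^{(j)})$ exist and are bounded, then $T(f;K)$ exists.*

*(b) Suppose that a symmetric permutation makes $K$ block triangular, and let each diagonal block inherit the partition of the indices in (1.3). Then $T(f;K)$ exists if and only if $T(f)$ exists for each diagonal block.*

*(c) Suppose that $T(f)$, $\Phi$ and $\Psi$ exist, and that $Q(R)$ and $P(-S)$ are nonsingular. Then*

$$\begin{aligned}E&=(I-G\Phi)f(R),&\Phi-H&=F\Phi f(R),\\F&=(I-H\Psi)g(S),&\Psi-G&=E\Psi g(S).\end{aligned} \tag{2.3}$$

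*Proof.* (a) Multiply (2.1) by $W$ and pass to the limit along a subsequence. This exhibits $W$ as a left factor of $(P(\mathcal H)\ \ Q(\mathcal H))$, which has full row rank.

(b) The same permutation makes $W$ block triangular, and its diagonal blocks are the matrices $W$ of the diagonal blocks of $K$.

(c) We have $\mathcal H\binom I\Phi=\binom I\Phi R$ and $\mathcal H\binom\Psi I=-\binom\Psi I S$. So corresponding columns of $\binom I\Phi$ and $\binom I\Phi f(R)$ form pairs in $\Gamma(f)$, as do those of $\binom\Psi I g(S)$ and $\binom\Psi I$. Now apply (2.2). □

**Lemma 2.4.** *Let $f=P/Q$ and $\tilde f=\tilde P/\tilde Q$, with $P\tilde P$ and $Q\tilde Q$ coprime. Suppose that $T(f)$ and $T(\tilde f)$ exist, and mark the blocks of the latter by tildes. Then $T(f\tilde f)$ exists if and only if $I-G\tilde H$ is nonsingular, in which case*

$$T(f\tilde f)=\begin{pmatrix}\tilde E(I-G\tilde H)^{-1}E&\tilde G+\tilde E(I-G\tilde H)^{-1}G\tilde F\\H+F(I-\tilde HG)^{-1}\tilde HE&F(I-\tilde HG)^{-1}\tilde F\end{pmatrix}. \tag{2.4}$$

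*Proof.* A pair $(x,y)$ lies in $\Gamma(f\tilde f)$ if and only if $(x,u)\in\Gamma(f)$ and $(u,y)\in\Gamma(\tilde f)$ for some $u$. Sufficiency holds because polynomials in $\mathcal H$ commute. For necessity, write $x=(Q\tilde Q)(\mathcal H)w$, $y=(P\tilde P)(\mathcal H)w$ and take $u=(P\tilde Q)(\mathcal H)w$. The two conditions read

$$u_+=Ex_++Gu_-,\quad x_-=Hx_++Fu_-,\quad y_+=\tilde Eu_++\tilde Gy_-,\quad u_-=\tilde Hu_++\tilde Fy_-.$$

If $I-G\tilde H$ is nonsingular, eliminating $u$ gives (2.4). Otherwise these equations have a solution with $x_+=0$, $y_-=0$ and $u\ne0$. If $T(f\tilde f)$ existed, we would get $x=y=0$, and so $Q(\mathcal H)u=\tilde P(\mathcal H)u=0$. This contradicts coprimality. □

For $\tilde f=f$, formula (2.4) is the doubling step. The $k$-th doubling iterates $E_k,F_k,G_k,H_k$ are therefore the blocks of $T(f^M)$.

## 3 Initial process based on a rational transformation

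We begin with a restriction on zeros and poles. It follows from any one of three inequalities, imposed at a single step and only for linear equations.

If $C=0$, then $W$ is block triangular with diagonal blocks $Q(D)$ and $P(-A)$. Suppose that these are nonsingular and $K\in\mathcal K^\circ$. Then all $T(f^M)$ exist, $\Psi=0$, and (2.3) gives

$$G_k=0,\qquad \Phi-H_k=g(A)^M\Phi f(D)^M. \tag{3.1}$$

**Lemma 3.1.** *Let $f$ be a nonzero real rational function such that $T(f;K)$ exists for all $K\in\mathcal K^\circ$ with $C=0$. Fix $k\ge0$ and one of the inequalities*

$$\text{(i) }H_k\le\Phi,\qquad\text{(ii) }H_k\le H_{k+1},\qquad\text{(iii) }H_{k+1}\ge0.$$

*If it holds for all these $K$, then*

$$f\text{ has no pole in }|z-d|<a+d\text{ and no zero in }|z+a|<a+d. \tag{3.2}$$

*Proof.* Taking $m=n=1$ shows that $f$ has no pole in $(0,d]$ and $g$ has none in $(0,a]$.

Next take $m=1$, $A=y\in(0,a]$, $D=dI-J$ and $B=e_1^T$, so that $\Phi=e_1^T((d+y)I-J)^{-1}$. Put $\psi(s)=(f(d-s)g(y))^M$. By (3.1), the entries of $\Phi-H_k$, $H_{k+1}-H_k$ and $H_{k+1}$ are the first $n$ Taylor coefficients of

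$$\frac{\psi(s)}{d+y-s},\qquad\frac{\psi(s)-\psi(s)^2}{d+y-s},\qquad\frac{1-\psi(s)^2}{d+y-s}, \tag{3.3}$$

respectively. Since $n$ is arbitrary, the function belonging to the chosen inequality has nonnegative coefficients.

Suppose that the distance $s_0>0$ from $d$ to the nearest pole of $f$ is less than $a+d$. Choose $y$ with $d+y>s_0$ and $g(y)\ne0$. Each function in (3.3) then has radius of convergence $s_0$. By Lemma 2.2, $z_0=d-s_0$ is a pole of $f$, and necessarily $z_0\in(-a,0]$. The second and third functions tend to $-\infty$ as $s\uparrow s_0$. This is a contradiction in cases (ii) and (iii).

In case (i), take $n=1$, $D=x\in(0,d]$ with $f(x)\ne0$, $A=aI-J^T$ and $B=e_1$. As before, the nonzero function

$$t\mapsto\frac{(f(x)g(a-t))^M}{a+x-t}$$

has nonnegative Taylor coefficients. It has no pole in $[0,a)$, and it vanishes at $t_0=a+z_0\in(0,a]$. By Lemma 2.2 its series converges at $t_0$, where the sum is positive. This is again a contradiction.

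Interchanging the roles of $(f,d)$ and $(g,a)$ in these two families of equations proves the assertion about zeros. □

We now expand $T(f)$ in powers of $N$. Let $P(0)=Q(0)=1$ and $\nu=\max\{\deg P,\deg Q\}\ge1$. Choose $L_+,L_-\in\mathbb R^{\nu\times\nu}$ and $b,c\in\mathbb R^\nu$ with

$$\det(I+zL_+)=Q(z),\qquad\det(I-zL_-)=P(z),\qquad L_++L_-=bc^T. \tag{3.4}$$

Companion matrices always provide such a choice. If $\mathbf p,\mathbf q$ list the coefficients of $z,\dots,z^\nu$ in $P,Q$, take $L_+=e_1\mathbf q^T-J^T$, $L_-=J^T-e_1\mathbf p^T$, $b=e_1$ and $c=\mathbf q-\mathbf p$.

Assume that $Q(d)P(-a)\ne0$, as is the case under (3.2). Put $\delta_+=d$, $\delta_-=a$, and for each sign $\epsilon$ let

$$V_\epsilon=(I+\delta_\epsilon L_\epsilon)^{-1},\qquad U_\epsilon=V_\epsilon L_\epsilon.$$

Then $V_\epsilon+\delta_\epsilon U_\epsilon=I$. To each nonempty word of signs we attach a number:

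$$\kappa(\epsilon)=1-\delta_\epsilon c^TV_\epsilon b,\qquad\kappa(\epsilon_0\cdots\epsilon_\ell)=c^TV_{\epsilon_0}U_{\epsilon_1}\cdots U_{\epsilon_{\ell-1}}V_{\epsilon_\ell}b\quad(\ell\ge1). \tag{3.5}$$

The determinant formula for a rank-one update gives $\kappa(+)=f(d)$ and $\kappa(-)=g(a)$. An index $i$ has the sign $\epsilon(i)=+$ if $i\le n$, and $\epsilon(i)=-$ otherwise.

**Lemma 3.2.** *For all sufficiently small $N$, the matrix $T(f;\Lambda-N)$ exists and has the entries*

$$T_{ij}=\sum_{\ell\ge0}\ \sum_{i=i_0,i_1,\dots,i_\ell=j}\kappa\big(\epsilon(i_0)\cdots\epsilon(i_\ell)\big)\,N_{i_0i_1}\cdots N_{i_{\ell-1}i_\ell}. \tag{3.6}$$

*Proof.* Given $v\in\mathbb R^{n+m}$, consider the equations

$$u_i=v_ib-L_{\epsilon(i)}\sum_jK_{ij}u_j,\qquad w_i=v_i-c^T\sum_jK_{ij}u_j \tag{3.7}$$

for vectors $u_i\in\mathbb R^\nu$ and scalars $w_i$. They are equivalent to

$$u_i=v_iV_{\epsilon(i)}b+U_{\epsilon(i)}\sum_jN_{ij}u_j,\qquad w_i=\kappa(\epsilon(i))v_i+c^TV_{\epsilon(i)}\sum_jN_{ij}u_j.$$

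For small $N$ the Neumann series solves this system, and $w$ is the matrix on the right of (3.6) applied to $v$.

Set $x=\binom{v_+}{w_-}$ and $y=\binom{w_+}{v_-}$, and stack the $u_i$ into a vector $u$. Since $L_-=bc^T-L_+$, equations (3.7) become

$$(I+\mathcal H\otimes L_+)u=x\otimes b,\qquad y=x-(\mathcal H\otimes c^T)u.$$

By (3.4) we have the polynomial identities

$$\operatorname{adj}(I+zL_+)(I+zL_+)=Q(z)I,\qquad Q(z)-z\,c^T\operatorname{adj}(I+zL_+)\,b=P(z).$$

Substituting $\mathcal H$ for $z$ in them eliminates $u$ and gives $Q(\mathcal H)y=P(\mathcal H)x$. Thus $(x,y)\in\Gamma(f)$, and $(x_+,y_-)=(v_+,v_-)$ is arbitrary. So $T(f)$ exists and $T(f)v=w$. □

**Theorem 3.1.** *A nonconstant real rational function $f$ with $f(0)=1$ is admissible if and only if (3.2) holds and all the numbers (3.5) are nonnegative. In that case, for every $K\in\mathcal K$, the matrix $T(f;K)$ exists and equals the convergent series (3.6). Moreover, $T(f;K)v\le v$ whenever $v>0$ and $Kv\ge0$.*

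*Proof.* Let $f$ be admissible. For $C=0$ we have $H_1=H_0+F_0H_0E_0\ge0$, so Lemma 3.1 gives (3.2). Given a word $\omega=\epsilon_0\cdots\epsilon_\ell$, take distinct indices $i_0,\dots,i_\ell$ with these signs. Let $N_{i_{j-1}i_j}=\eta>0$ for $1\le j\le\ell$, and let all other entries of $N$ vanish. Then $\Lambda-N\in\mathcal K^\circ$, and for small $\eta$ Lemma 3.2 gives $T_{i_0i_\ell}=\kappa(\omega)\eta^\ell$. Hence $\kappa(\omega)\ge0$.

Conversely, assume (3.2) and $\kappa\ge0$. Define

$$\sigma(\emptyset)=1,\qquad\sigma(\epsilon_0\cdots\epsilon_\ell)=c^TV_{\epsilon_0}U_{\epsilon_1}\cdots U_{\epsilon_\ell}b.$$

For every word $\omega$, possibly empty, and each sign $\epsilon$, we have

$$\sigma(\omega)=\kappa(\omega\epsilon)+\delta_\epsilon\,\sigma(\omega\epsilon). \tag{3.8}$$

The nonzero eigenvalues of $U_+$ are the numbers $1/(d-\pi)$, where $\pi$ is a pole of $f$. So $\rho(dU_+)\le d/(a+d)<1$ by (3.2). Iterating (3.8) with $\epsilon=+$ therefore gives

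$$\sigma(\omega)=\sum_{j\ge1}d^{\,j-1}\kappa(\omega\,{+}^j)\ge0,$$

where $+^j$ stands for $j$ plus signs.

Suppose first that $Kv\ge0$ for some $v>0$, so that $Nv\le\Lambda v$. Fix $i=i_0$ and put

$$\begin{aligned}s_\ell&=\sum_{i_1,\dots,i_\ell}\kappa\big(\epsilon(i_0)\cdots\epsilon(i_\ell)\big)N_{i_0i_1}\cdots N_{i_{\ell-1}i_\ell}v_{i_\ell},\\t_\ell&=\sum_{i_1,\dots,i_\ell}\sigma\big(\epsilon(i_0)\cdots\epsilon(i_{\ell-1})\big)N_{i_0i_1}\cdots N_{i_{\ell-1}i_\ell}v_{i_\ell}.\end{aligned}$$

These numbers are nonnegative, and $t_0=v_i$. From (3.8) and $Nv\le\Lambda v$ we get $t_\ell\ge s_\ell+t_{\ell+1}$. Hence $\sum_\ell s_\ell\le v_i$. So the series (3.6) converges, and its sum maps $v$ to a vector at most $v$.

The series for $\theta N$ is bounded and continuous for $0\le\theta\le1$. By Lemma 3.2 and the identity theorem, it equals the rational function $T(f;K_\theta)$ for all but finitely many $\theta\in[0,1)$. By Lemma 2.3(a) and continuity, $T(f;K_\theta)$ exists and equals the series on all of $[0,1]$.

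For an arbitrary $K\in\mathcal K$, this argument applies to each irreducible diagonal block of its Frobenius normal form. By Lemma 2.3(b), $T(f;K_\theta)$ exists for all $\theta\in[0,1]$. Its entries are rational in $\theta$, have nonnegative Taylor coefficients, and have no pole in $[0,1]$. By Lemma 2.2 their series converge at $\theta=1$. In particular $T(f;K)\ge0$. □

**Corollary 3.1.** *Let $f$ and $\tilde f$ be admissible, with $P\tilde P$ and $Q\tilde Q$ coprime. Then $f\tilde f$ is admissible, and $I-G\tilde H$ and $I-\tilde HG$ are nonsingular $M$-matrices for every $K\in\mathcal K$.*

*Proof.* Let $K\in\mathcal K^\circ$. Choose $\theta>1$ with $K_\theta\in\mathcal K^\circ$, and $v>0$ with $K_\theta v\ge0$. At $K_\theta$, Theorem 3.1 gives $Gv_-\le v_+$ and $\tilde Hv_+\le v_-$. The series for $G$ and $\tilde H$ have no constant term, so at $K$ we have $G\tilde Hv_+\le\theta^{-2}v_+$. Thus $\rho(G\tilde H)<1$, and (2.4) shows that $f\tilde f$ is admissible.

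For general $K\in\mathcal K$, letting $\theta\uparrow1$ in $K_\theta$ gives $\rho(G\tilde H)\le1$. Since $T(f\tilde f;K)$ exists by Theorem 3.1, Lemma 2.4 shows that $1$ is not an eigenvalue of $G\tilde H$. Hence $\rho(\tilde HG)=\rho(G\tilde H)<1$. □

**Corollary 3.2.** *Let $p+q\ge1$ and $\alpha_j,\beta_i>0$. The function*

$$\prod_{i=1}^p(1-z/\beta_i)\Big/\prod_{j=1}^q(1+z/\alpha_j)$$

*is admissible if and only if all $\beta_i\ge d$ and all $\alpha_j\ge a$.*

*Proof.* Necessity follows from (3.2). For a single factor, the companion choice in (3.4) consists of nonnegative scalars. Also $f(d),g(a)\ge0$, and (3.2) holds. So each factor is admissible, and Corollary 3.1 applies. □

**Remark 3.1.** The initial matrices for $f_{2,1}$ are obtained by one application of (2.4) to those of the ADDA and the SDA-ss, namely

$$T(f_{1,1})=\big(I+K\operatorname{diag}(I/a,I/d)\big)^{-1}\big(I-K\operatorname{diag}(I/d,I/a)\big)$$

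and, with $A_d=dI+A$,

$$T(f_{1,0})=\begin{pmatrix}(dI-D+CA_d^{-1}B)/d&CA_d^{-1}\\A_d^{-1}B&dA_d^{-1}\end{pmatrix}.$$

Only nonsingular $M$-matrices are inverted. The larger value $\gamma^*$ in [15] comes from imposing sign conditions separately on the two matrices whose quotient defines the initial process.

## 4 Algorithm and convergence

From now on $m,n\ge1$.

**Algorithm 4.1.** (1) Choose an admissible $f$, and let $E_0,F_0,G_0,H_0$ be the blocks of $T(f)$.

(2) For $k=0,1,\dots$, compute

$$\begin{aligned}E_{k+1}&=E_k(I-G_kH_k)^{-1}E_k,&G_{k+1}&=G_k+E_k(I-G_kH_k)^{-1}G_kF_k,\\F_{k+1}&=F_k(I-H_kG_k)^{-1}F_k,&H_{k+1}&=H_k+F_k(I-H_kG_k)^{-1}H_kE_k.\end{aligned}$$

For admissible $f$, condition (3.2) and Lemma 3.2 with diagonal $N$ give

$$f(d-s)=\sum_{j\ge0}\kappa({+}^{j+1})s^j,\qquad g(a-s)=\sum_{j\ge0}\kappa({-}^{j+1})s^j\qquad(|s|<a+d). \tag{4.1}$$

These series are nonconstant and have nonnegative coefficients. So $f$ and $g$ are nonnegative and strictly decreasing on $[0,d]$ and $[0,a]$, respectively, and

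$$\tau(f):=-f'(0)>0.$$

**Theorem 4.1.** *Let $f$ be admissible and $K\in\mathcal K$.*

*(a) Algorithm 4.1 is well defined, and $I-G_kH_k$ and $I-H_kG_k$ are nonsingular $M$-matrices. Moreover $E_k,F_k\ge0$, $0\le H_k\le H_{k+1}$ and $0\le G_k\le G_{k+1}$.*

*(b) If (1.1) has a nonnegative solution, then it has a minimal one $\Phi$, and $H_k\to\Phi$. Otherwise $\{H_k\}$ is unbounded. The same holds for (1.2), $\Psi$ and $G_k$.*

*(c) If $\Phi$ and $\Psi$ both exist, then $R$ and $S$ are $M$-matrices and*

$$0\le\Phi-H_k\le g(S)^{2^k}\Phi f(R)^{2^k},\qquad0\le\Psi-G_k\le f(R)^{2^k}\Psi g(S)^{2^k}. \tag{4.2}$$

*Consequently $\limsup_k\|\Phi-H_k\|^{1/2^k}$ and $\limsup_k\|\Psi-G_k\|^{1/2^k}$ are at most the convergence factor*

$$r(f):=\rho(f(R))\,\rho(g(S))=f(\lambda)g(\mu),$$

*which is less than one unless $\lambda=\mu=0$.*

*Proof.* Part (a) follows by induction from Corollary 3.1 and (2.4).

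Suppose that $\Phi,\Psi$ exist and that $R,S$ are $M$-matrices. Then $dI-R\ge0$ has spectral radius $d-\lambda\le d$. By (4.1), $f(R)\ge0$ and $\rho(f(R))=f(\lambda)$. Similarly $g(S)\ge0$ and $\rho(g(S))=g(\mu)$. Applying (2.3) to $f^M$ gives $0\le E_k\le f(R)^M$ and $0\le F_k\le g(S)^M$, and then (4.2). By Lemma 2.1, this proves (b) and (c) for $K\in\mathcal K^\circ$.

Now let $K\in\mathcal K$, and let $\Phi_\theta$ be the minimal solution for $K_\theta$, $0\le\theta<1$. By (3.6), $H_k(K_\theta)$ increases to $H_k(K)$ as $\theta\uparrow1$. It also increases to $\Phi_\theta$ as $k\to\infty$. Interchanging the monotone limits gives

$$\lim_{k\to\infty}H_k(K)=\lim_{\theta\uparrow1}\Phi_\theta, \tag{4.3}$$

with entries in $[0,\infty]$. If this limit is finite, it solves (1.1) by continuity.

Conversely, let $X\ge0$ solve (1.1), and consider

$$X_0=0,\qquad(a+d)X_{j+1}=\theta\big(X_jCX_j+(aI-A)X_j+X_j(dI-D)+B\big).$$

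By induction this sequence is nondecreasing and is bounded by both $\Phi_\theta$ and $X$. Its limit solves the equation for $K_\theta$, so it equals $\Phi_\theta$. Thus $\Phi_\theta\le X$, and (4.3) is finite and is the minimal nonnegative solution. The dual equation is handled in the same way, which proves (b).

Finally, by (4.3) and its dual, $R$ and $S$ are limits of $M$-matrices. Hence they are $M$-matrices, and (c) follows as above. □

To compare transformations we need more than upper bounds. The next theorem shows that, for irreducible $K$, the leading term of the error depends on $f$ through a single number. For degree one, the rate $1/2$ in the critical case $\lambda=\mu=0$ and the rank-one form of the dominant error in that case are known [6,9].

**Theorem 4.2.** *Let $K\in\mathcal K$ be irreducible. Then $\lambda<d$ and $\mu<a$, and there is a matrix $Z>0$, independent of $f$, such that for every admissible $f$, as $k\to\infty$,*

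$$\Phi-H_k=\begin{cases}r(f)^{2^k}\,(Z+o(1)),&\lambda+\mu>0,\\[1mm]\dfrac{1}{2^k\tau(f)}\,(Z+o(1)),&\lambda=\mu=0.\end{cases}$$

*Proof.* By Lemma 2.1, the nonnegative matrix $dI-R=dI-D+C\Phi$ is irreducible. It has a positive diagonal entry, because $C\ne0$ and $\Phi>0$. So it is primitive, and $\lambda<d$. By (4.1), $f(\lambda)>0$, and $|f(z)|<f(\lambda)$ for every other eigenvalue $z$ of $R$. The same reasoning applies to $S$. Therefore

$$(f(R)/f(\lambda))^M\to\Pi_R,\qquad(g(S)/g(\mu))^M\to\Pi_S,$$

where $\Pi_R,\Pi_S>0$ are the rank-one spectral projectors of $R,S$ for $\lambda,\mu$. We shall also use the irreducible $M$-matrix $\hat S=A-\Phi C$, which satisfies

$$(-\Phi\ \ I)\,\mathcal H=-\hat S\,(-\Phi\ \ I). \tag{4.4}$$

*The case $\lambda+\mu>0$.* By (2.3),

$$0\le\frac{F_k}{g(\mu)^M}\to(I-\Phi\Psi)\Pi_S,\qquad\frac{\Phi-H_k}{r(f)^M}\to Z:=(I-\Phi\Psi)\Pi_S\Phi\Pi_R.$$

Let $Su=\mu u$ with $u>0$, and put $\xi=(I-\Phi\Psi)u$. The first limit shows that $\xi\ge0$. Applying (4.4) to $\binom{\Psi u}{u}$ gives $\hat S\xi=\mu\xi$. If $\xi=0$, then $\binom{\Psi u}{u}=\binom I\Phi\Psi u$, and applying $\mathcal H$ gives $R\Psi u=-\mu\Psi u$. Since $\Psi u>0$, this would mean $\lambda=-\mu$. So $\xi\ne0$, and the irreducibility of $\hat S$ gives $\xi>0$. Hence $Z>0$.

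*The case $\lambda=\mu=0$.* Write $\Pi_R=v_+y^T$ with $v_+,y>0$, and put $v_-=\Phi v_+$. Then $\mathcal Hv=0$. Since $K$ is irreducible, $v$ spans $\ker\mathcal H=\ker K$.

The eigenvalues of $\mathcal H$ are those of $D-\Psi B$ and $-S$, so at most $m-1$ of them have negative real part. They are also those of $R$ and $-\hat S$. Hence $\hat S$ is singular, and $0$ is a multiple eigenvalue of $\mathcal H$. So there is a vector $w$ with $\mathcal Hw=v$.

Every polynomial $\varphi$ satisfies $\varphi(\mathcal H)w=\varphi(0)w+\varphi'(0)v$. With $\tau=\tau(f)=Q'(0)-P'(0)$, it follows that $(v,v)$ and $(w,w-M\tau v)$ lie in $\Gamma(f^M)$. By (2.2),

$$F_kv_-=(\Phi-H_k)v_+,\qquad M\tau F_kv_-=H_kw_+-w_-+F_kw_-.$$

Since $F_k\ge0$ and $v_->0$, the first identity gives $F_k\to0$. The second then gives

$$M\tau F_kv_-\to\xi:=\Phi w_+-w_-\ge0.$$

In particular $MF_k$ is bounded, and so

$$M\tau(\Phi-H_k)=M\tau F_k\Phi f(R)^M\to Z:=\xi y^T.$$

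Applying (4.4) to $w$ gives $\hat S\xi=0$. If $\xi=0$, then $w=\binom I\Phi w_+$ and $Rw_+=v_+$. This is impossible, because $y^TR=0$ and $y^Tv_+=1$. As before, irreducibility gives $\xi>0$. □

It remains to minimize $r(f)$ and to maximize $\tau(f)$. Condition (3.2) is enough for both.

**Lemma 4.1.** *Let $f$ be a real rational function of type $(p,q)$ that satisfies (3.2) and $f(0)=1$. For $0\le\lambda\le d$ and $0\le\mu\le a$,*

$$|f(\lambda)g(\mu)|\ge r_{p,q},\qquad-f'(0)\le\frac pd+\frac qa. \tag{4.5}$$

*If $f\ne f_{p,q}$, the second inequality is strict, and so is the first when $\lambda<d$, $\mu<a$ and $\lambda+\mu>0$.*

*Proof.* Let $\zeta$ run over the zeros and $\pi$ over the poles of $f$, with multiplicity. Then

$$|f(\lambda)g(\mu)|=\prod_\zeta\Big|1-\frac{\lambda+\mu}{\zeta+\mu}\Big|\ \prod_\pi\Big|1-\frac{\lambda+\mu}{\lambda-\pi}\Big|.$$

By (3.2), $|\zeta+\mu|\ge|\zeta+a|-(a-\mu)\ge d+\mu$. Similarly $|\lambda-\pi|\ge a+\lambda$. So each zero contributes at least $(d-\lambda)/(d+\mu)$, and each pole at least $(a-\mu)/(a+\lambda)$. Both numbers lie in $[0,1]$, which gives the first inequality.

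Under the additional assumptions both numbers lie in $(0,1)$. Equality then requires exactly $p$ zeros and $q$ poles, and equality in each factor. Thus $\zeta+\mu$ is positive with modulus $d+\mu$, so $\zeta=d$. In the same way $\pi=-a$.

Finally, $-f'(0)=\sum_\zeta1/\zeta-\sum_\pi1/\pi$, where $|\zeta|\ge d$ and $|\pi|\ge a$. This gives the second inequality, with equality only for $f=f_{p,q}$. □

**Theorem 4.3.** *Let $p+q\ge1$. The function $f_{p,q}$ in (1.5) is admissible. Let $f$ be any admissible function of type $(p,q)$.*

*(a) For every $K\in\mathcal K$ for which $\Phi$ and $\Psi$ exist, $r(f)\ge r(f_{p,q})=r_{p,q}$.*

*(b) If $f\ne f_{p,q}$ and $K\in\mathcal K$ is irreducible, then for all $i,j$,*

$$\lim_{k\to\infty}\frac{(\Phi-H_k(f_{p,q}))_{ij}}{(\Phi-H_k(f))_{ij}}=\begin{cases}0,&\lambda+\mu>0,\\[1mm]\dfrac{\tau(f)}{p/d+q/a}<1,&\lambda=\mu=0.\end{cases}$$

*Proof.* Corollary 3.2 shows that $f_{p,q}$ is admissible, and Theorem 3.1 shows that $f$ satisfies (3.2). Now combine Lemma 4.1 with Theorem 4.1(c) for (a), and with Theorem 4.2 for (b). □

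**Remark 4.1.** The bound $\rho(f(R))\rho(g(S))\ge r_{p,q}$ uses only (3.2), so it holds under any of the three hypotheses of Lemma 3.1. It also limits strategies with varying shifts. Suppose that $f$ has type $(\nu,\nu)$, and that $T(f)$ exists with $H_0\le\Phi$ throughout $\mathcal K^\circ$. On the scalar equation with $D=\lambda\in(0,d]$, $A=\mu\in(0,a]$, $B=1$ and $C=0$, the relative error of $H_0$ is then at least $r_{1,1}^{\,\nu}$. This is the error obtained by repeating the same pair of shifts $\nu$ times.

Admissibility is a requirement on a whole class of equations, whereas $\gamma^*$ in [15] is computed from the individual matrix $K$. The next theorem covers every selection rule of that kind.

**Theorem 4.4.** *Fix integers $p,q,k_0\ge0$ and numbers $\lambda\in(0,d)$, $\mu\in(0,a)$, $\eta>0$. There is a matrix $K\in\mathcal K^\circ$ with $\alpha^*=a$, $\beta^*=d$, and with $\lambda,\mu$ as the minimal eigenvalues of $R,S$, that has the following property. If $f$ is any nonzero real rational function of type $(p,q)$ such that, for this $K$, the matrix $T(f)$ exists and $0\le H_{k_0}\le\Phi$, then*

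$$\liminf_{k\to\infty}\|\Phi-H_k\|^{1/2^k}\ge r_{p,q}-\eta.$$

*Proof.* For $\ell\ge1$ and $0\le i,j\le\ell$, put $x_i=\lambda+i(d-\lambda)/\ell$ and $y_j=\mu+j(a-\mu)/\ell$. With $J$ of order $\ell$, define $K^{(\ell)}\in\mathcal K^\circ$ by $C=0$ and

$$D=(dI-J)\oplus\operatorname{diag}(x_i),\qquad A=(aI-J^T)\oplus\operatorname{diag}(y_j),\qquad B=e_1e_1^T\oplus\mathbf 1\mathbf 1^T.$$

Then $R=D$ and $S=A$ have the required diagonals and minimal eigenvalues. By (3.1), the second diagonal block of $\Phi-H_k$ has the entries $(f(x_i)g(y_j))^M/(x_i+y_j)$.

Let $M_0=2^{k_0}$. The entries of the first diagonal blocks of $\Phi$ and $\Phi-H_{k_0}$ are the coefficients of $s^it^j$, $0\le i,j<\ell$, in

$$\frac1{a+d-s-t}\qquad\text{and}\qquad\psi_f(s,t)=\frac{(f(d-s)g(a-t))^{M_0}}{a+d-s-t},$$

respectively. Indeed, right multiplication by $J$ corresponds to multiplication by $s$, and left multiplication by $J^T$ to multiplication by $t$.

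Suppose that no $K^{(\ell)}$ has the stated property. Then for each $\ell$ there is $f_\ell=P_\ell/Q_\ell$ of type $(p,q)$ with $0\le H_{k_0}\le\Phi$ and

$$\max_{i,j}|f_\ell(x_i)g_\ell(y_j)|<r_{p,q}-\eta. \tag{4.6}$$

Constant factors in $f_\ell$ are irrelevant, so we may assume that the coefficient vectors of $P_\ell$ and $Q_\ell$ have norm one. Each fixed Taylor coefficient of $\psi_{f_\ell}$ eventually lies between $0$ and the corresponding coefficient of $1/(a+d-s-t)$.

Pass to a subsequence along which $P_\ell\to P\ne0$, $Q_\ell\to Q\ne0$, and all these coefficients converge. The limit series $\psi$ converges for $|s|+|t|<a+d$, and comparison of coefficients gives

$$(a+d-s-t)\big(Q(d-s)P(t-a)\big)^{M_0}\psi(s,t)=\big(P(d-s)Q(t-a)\big)^{M_0}.$$

Let $f$ be $P/Q$ in lowest terms. Fixing an arbitrarily small $t>0$ with $P(t-a)Q(t-a)\ne0$ shows that $f$ has no pole in $|z-d|<a+d-t$. The same argument with $s$ fixed applies to the zeros. So $f$ satisfies (3.2), and Lemma 4.1, applied to $f/f(0)$, gives $|f(\lambda)g(\mu)|\ge r_{p,q}$.

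On the other hand, the grids become dense. Hence (4.6) implies $|f(x)g(y)|\le r_{p,q}-\eta$ for all $x\in(\lambda,d)$ and $y\in(\mu,a)$ with $Q(x)P(-y)\ne0$. Letting $x\to\lambda$ and $y\to\mu$ gives a contradiction. □

We return to the transformation (1.4). For it the comparison holds at every step, and not only in the limit.

**Corollary 4.1.** *Let $K$ be any $M$-matrix with $\alpha^*,\beta^*>0$. The DAGT with $\alpha=\alpha^*$ and $\beta=\beta^*$ is well defined for every $\gamma\ge\beta^*$, and its iterates $H_k^\gamma$ satisfy*

$$H_k^{\rm adda}\le H_k^\gamma\le H_k^{\beta^*}\le H_{k+1}^{\rm adda}\qquad(k\ge0). \tag{4.7}$$

*If $K$ is irreducible, $\lambda+\mu>0$ and $\alpha^*\ne\beta^*$, then $\gamma=\beta^*$ gives a strictly smaller convergence factor than $\gamma=\gamma^*$.*

*Proof.* Take $a=\alpha^*$ and $d=\beta^*$. The algorithm is well defined by Corollary 3.2 and Theorem 4.1. For admissible factors, the lower left block of (2.4) is

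$$H+F\sum_{j\ge0}(\tilde HG)^j\tilde HE.$$

It is at least $H$, and it is nondecreasing in $\tilde H$. The first property gives the two outer inequalities of (4.7), since $H_{k+1}^{\rm adda}=H_k(f_{2,2})$.

For $\tilde f=1-z/\gamma$ we have $\tilde H=(\gamma I+A)^{-1}B$, which is nonincreasing in $\gamma$. Replacing the $2^k$ factors $1-z/\gamma$ by $1-z/\beta^*$ one at a time gives the middle inequality.

Finally, $\alpha^*\ne\beta^*$ implies $\gamma^*>\beta^*$, and $\lambda<d$, $\mu<a$ by Theorem 4.2. So the strict form of Lemma 4.1 applies. □

## 5 Examples

Both examples are exact calculations. The first measures the gain over [15]. The second shows that the admissible class is larger than the family in Corollary 3.2.

**Example 5.1.** As in [15, Example 5.1] and [17], let

$$D=\begin{pmatrix}3&-1\\-1&3\end{pmatrix},\qquad C=\mathbf 1\mathbf 1^T,\qquad A=\xi D,\qquad B=\xi C,$$

with a scalar $\xi>1$. Then $\Phi=C/2$, $\Psi=C/(2\xi)$, $\lambda=0$, $\mu=2\xi-2$, $\alpha^*=3\xi$ and $\beta^*=3$. For $\xi=3/2$ the convergence factors, which are exact by Theorem 4.2, are as follows.

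| Transformation | Convergence factor |
|---|---|
| ADDA | $7/12\approx0.583$ |
| DAGT with $\gamma^*=27/4$, as in [15] | $63/124\approx0.508$ |
| $f_{2,1}$, that is, $\gamma=3$ | $7/16\approx0.438$ |

The difference grows with $\xi$. Since $\gamma^*\ge3\xi^2$, the factors of the ADDA and of the DAGT with $\gamma^*$ are both asymptotic to $1/(2\xi)$ as $\xi\to\infty$. In contrast,

$$r_{2,1}=\frac{3(\xi+2)}{\xi(2\xi+1)^2}\sim\frac3{4\xi^2}.$$

**Example 5.2.** Let

$$L_+=\begin{pmatrix}2&1&3\\2&2&1\\1&2&3\end{pmatrix},\qquad L_-=\begin{pmatrix}1&2&1\\1&1&3\\2&1&1\end{pmatrix},\qquad b=\mathbf 1,\qquad c=(3,3,4)^T.$$

Then (3.4) holds with

$$P(z)=1-3z-4z^2-7z^3,\qquad Q(z)=1+7z+9z^2+9z^3.$$

The cubic $P$ has no rational root and is not proportional to $Q$, so the two are coprime. Both are strictly monotone on the real line, with nonvanishing derivative. Hence each has two nonreal roots.

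For $\eta>0$, the function $P(\eta z)/Q(\eta z)$ is represented by $\eta L_\pm$, $b$ and $\eta c$. As $\eta\downarrow0$, we have $V_\epsilon\to I$, $U_\epsilon/\eta\to L_\epsilon>0$ and $\kappa(\epsilon)\to1$, while the zeros and poles tend to infinity. For small $\eta$, therefore, (3.2) holds and $c^TV_\epsilon$, $U_\epsilon$, $V_\epsilon b$ are positive. By Theorem 3.1 this function is admissible, although it is not a product of real bilinear transformations.

## 6 Conclusions

For given diagonal bounds, we have characterized the rational transformations whose initial matrices are always nonnegative, and shown that $f_{p,q}$ is the unique asymptotically best one of type $(p,q)$. For the DAGT this replaces $\gamma^*$ by the sharp value $\beta^*$. The possible gain is also limited, since $f_{2^j,2^j}$ reproduces the ADDA after $j$ steps. To guarantee a larger gain at the same degree, in all dimensions, a method must allow its iterates to leave the interval between $0$ and $\Phi$.

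Two questions remain open. We do not know whether the infinitely many inequalities in Theorem 3.1 reduce to a finite test. We also do not know whether $H_k(f)\le H_k(f_{p,q})$ holds at every step for every admissible $f$ of type $(p,q)$.
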